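\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[2]{\left\|{#1}\right\|_{#2}}
\numberwithin{equation}{section}

\begin{document}

\title{Estimating the Jacobian matrix of a composite function from exact sample values: the cost of random points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the Jacobian matrix of a function from $N$ of its values, when the function is a hierarchical composition of H\"older functions of smoothness greater than one and at least three levels of composition are allowed. For exact values at independent random points, with a known density bounded above and below, the minimax error in $L^q$ is $N^{-\gamma+o(1)}$ for $1\le q\le1/\gamma$. For freely chosen points it is $N^{-\lambda+o(1)}$ for $1\le q\le1/\lambda$. Both exponents are explicit and independent of the ambient dimension, and $\gamma$ can be strictly smaller than $\lambda$. The reason is that, on a random cloud, the unresolved part of one constituent of the function acts as noise on the others. The result for random points extends to Gaussian noise of any known level up to one.

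The rates are attained by neural networks that are trained directly on linear approximations and are never differentiated, provided that the training problems are solved exactly. For some of these classes, we also show that an exact interpolant from the correct class can have a Jacobian error that exceeds the optimal one by a power of $N$.
\end{abstract}

\section{Introduction}

\subsection{The problem}

Latr\'emoli\`ere, Narayanappa and Vojt\v{e}chovsk\'y \cite{LNV} train a neural network $\widehat J$ to return the Jacobian matrix $J$ of an unknown function $F$ of $d$ variables, given a cloud of $N$ pairs $(x,F(x))$. Their loss measures how well $F(x)+\widehat J(x)(y-x)$ predicts $F(y)$ at a neighboring sample point $y$. Under assumptions on the cloud and on the outcome of the training, they bound the uniform error by a multiple of $\varepsilon$ for an $\varepsilon$-dense cloud. Such a bound is never of smaller order than $N^{-1/d}$.

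Two premises motivate their work:
\begin{itemize}
\item a random cloud is a handicap, since it lacks the aligned pairs of points that difference quotients need,
\item it is unsafe to interpolate the data and then differentiate the interpolant.
\end{itemize}
If $F$ is only known to lie in a H\"older ball, neither premise affects the exponent of convergence. Random points are then nearly as good as a grid, and any interpolant from the ball will do. We examine the premises for composite functions, the standard model in which neural networks escape the curse of dimensionality. There both can cost a power of $N$, and we determine the exact cost of the first.

\subsection{The results}

Let $\cP$ be a nonempty finite set of pairs $(\beta,t)$, where $\beta>1$ is real and $1\le t\le d$ is an integer. Suppose that $F$ is obtained by composing, up to a fixed depth $D\ge3$, functions of $t$ variables and H\"older smoothness $\beta$, with $(\beta,t)\in\cP$. Put
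\begin{equation}\label{Eq:Exponents}
\rho=\max_{\cP}\frac t\beta,\qquad t^*=\max\{t,\rho\},\qquad
\kappa=\min_{\cP}\frac{\beta-1}{2\beta+t^*},\qquad
\gamma=\Big(1+\frac2\rho\Big)\kappa,\qquad
\lambda=\min_{\cP}\frac{\beta-1}{t^*}.
\end{equation}
We prove the following statements about the expected $L^q$ error in estimating $J$, in the worst case over $F$.
\begin{itemize}
\item From exact values at independent random points, with a known density bounded above and below, the best possible error is $N^{-\gamma+o(1)}$ if $1\le q\le1/\gamma$. With Gaussian noise of known standard deviation $\sigma\le1$, it is $N^{o(1)}r_N$ whenever $r_N\ge N^{-1/q}$, where
\begin{equation}\label{Eq:Rate}
r_N=\left(\frac{\max\{\sigma,N^{-1/\rho}\}^2}{N}\right)^{\kappa}=\max\{N^{-\gamma},(\sigma^2/N)^\kappa\}.
\end{equation}
Exact values are therefore worth no more than values with noise of size $N^{-1/\rho}$.
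\item From exact values at freely chosen points, the best possible error is $N^{-\lambda+o(1)}$ if $1\le q\le1/\lambda$. It is attained by giving each random point $d$ aligned neighbors and using a version of the loss of \cite{LNV}. An adaptive choice of points does not improve the exponent.
\item Under an explicit condition on $\cP$ (Theorem \ref{Th:Interpolants}), a typical random cloud admits an exact interpolant from the correct class whose Jacobian error exceeds $N^{-\gamma}$ by a power of $N$.
\end{itemize}
For example, let $\cP=\{(2,1),(10,10)\}$, $q=1$ and $d\ge10$. Up to factors $N^{o(1)}$, the optimal error is $N^{-0.9}$ for chosen points and $N^{-0.6}$ for random points, while an interpolant can have error $N^{-0.55}$.

These are statements about the information in the sample. We make no claim that the training can be done efficiently.

\section{Related results}

\subsection{Estimating derivatives of smooth functions}

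For a function of smoothness $\beta$ in $d$ variables and a fixed noise level, the optimal rate for first derivatives is $N^{-(\beta-1)/(2\beta+d)}$, by Stone \cite{Stone}. A loss based on linear approximations was used for kernel methods by Mukherjee and Zhou \cite{MZ}. Ding, Duan, Jiao and Yang \cite{Ding} bound the gradient error of a penalized deep network. Their rate depends on the number of relevant variables and, as they note, is not minimax.

\subsection{Exact values at random points}

Noiseless estimation of smooth functions from random points is studied in \cite{Bauer}. Krieg and Sonnleitner \cite{KS} show that random points are as good as optimal ones for the $L^q$ approximation of functions in $W^s_p$ when $q<p$. For derivatives on a H\"older ball, estimates for functions with scattered zeros, as in \cite{NWW}, give the same conclusion up to a logarithm. Our results show that this principle fails for the Jacobian matrix of a composite function.

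\subsection{Composite functions}

Schmidt-Hieber \cite{SH} and Kohler and Langer \cite{KL} show that deep networks estimate the values of a composite function, at a fixed noise level, at the rate of its hardest constituent, up to logarithms. In our notation this rate is $N^{-1/(2+\rho)}$. See \cite{NL} for a recent extension. Abraham and Deo \cite{AD} treat inverse problems for composite functions by combining such a rate with a stability estimate. The corresponding route to $J$ is an interpolation inequality, which in general does not give the optimal exponent.

Juditsky, Lepski and Tsybakov \cite{JLT} found that a rough outer function and a multivariate inner function interact when $F$ is estimated in the uniform norm. The second family in our Lemma \ref{Lm:Families}, which accounts for the passage from $t$ to $t^*$, uses the same kind of interaction.

\subsection{Borrowed tools}

Our estimator selects among candidates using the sets on which they differ, following Yatracos \cite{Yatracos}, and it clips residuals, following Huber \cite{Huber}. It subtracts a preliminary fit before averaging, as in Bakhvalov's Monte Carlo method, see \cite{Novak}. Moving a derivative from the unknown function to a known one is familiar from density derivative estimation \cite{Sasaki}. The procedure \textsf{Stack} below is a form of chaining.

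\medskip

We know of no earlier determination of the exponents in \eqref{Eq:Exponents}. The main new ingredients are a loss that tests linear approximations without pairs of nearby points (Lemma \ref{Lm:Select}), an approximation result for the fine scales of a composite function (Lemma \ref{Lm:Fine}), and a random smooth function that imitates independent noise on the cloud (Lemma \ref{Lm:Absorb}).

\section{Preliminaries}

\subsection{Notation}

Let $U=[0,1]^d$. A Jacobian matrix can be estimated one row at a time, so we take $F$ to be scalar valued and $J=(\partial_1F,\dots,\partial_dF)$. We write $\norm{\cdot}{q}$ for the norm of $L^q(U)$, $|A|$ for the volume of a set, $\#$ for cardinality, and $[y]_T=\max\{-T,\min\{y,T\}\}$.

Put $M=\lceil\log_2N\rceil$, $\alpha=\min_\cP\beta$ and $m=\lceil\max_\cP\beta\rceil$. Fix a pair $(\beta_0,t_0)\in\cP$ with $t_0/\beta_0=\rho$, and note that $t_0^*=t_0$. Since $t^*\le\rho\beta$ for every pair, we have
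\begin{equation}\label{Eq:Order}
\frac{1-1/\alpha}{\rho}\le\gamma\le\lambda\le\min\Big\{\alpha-1,\frac{\beta_0-1}{t_0}\Big\}.
\end{equation}
Positive constants $c$ and $C$ may change from line to line. They depend on the fixed parameters, but never on $N$, $\sigma$ or $F$. Throughout, $N$ is sufficiently large in terms of the fixed parameters.

\subsection{Composite functions}

For $\beta>0$ and $k=\lceil\beta\rceil-1$, the norm $\norm{g}{C^\beta}$ is the sum of the uniform norms of the partial derivatives of $g$ of order at most $k$ and of the $(\beta-k)$-H\"older constants of those of order $k$.

Fix $L\ge1$. Let $\cH_0$ be the set of coordinate functions on $\R^d$. Let $\cH_i$ consist of $\cH_{i-1}$ and of all functions
\[
g(f_1,\dots,f_t),\qquad(\beta,t)\in\cP,\quad\norm{g}{C^\beta(\R^t)}\le L,\quad f_1,\dots,f_t\in\cH_{i-1}.
\]
We fix $D\ge3$ and put $\cH=\cH_D$. This is essentially the hierarchical composition model of \cite{KL}. We call the functions $g$ in a representation of $F$ its \emph{constituents}. By the chain rule, $\cH$ is bounded in $C^\alpha(U)$. Let $C_0$ be a bound on the first partial derivatives of its members.

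\subsection{Neural networks}

A \emph{network} is a finite sequence of neurons. Each neuron computes an affine function of the inputs and of earlier neurons, possibly followed by the ReLU function $y_+=\max\{y,0\}$. The \emph{size} is the number of neurons plus the number of connections.

For $S>0$, let $\cN_S$ consist of the zero function and of the functions computed by networks of size at most $SM^2$ whose weights and biases are integer multiples of $2^{-M}$ in $[-2^M,2^M]$. We only use $S\le\bar N:=N^{3/\kappa}$. Each neuron and connection is then described by $O(M)$ bits. If $\#\cN_S>1$ then $SM^2\ge1$, and hence
\begin{equation}\label{Eq:Count}
\log\#\cN_S+M\le CSM^3.
\end{equation}

\section{The algorithm}

\subsection{Illustrating the algorithm}

Suppose that $F(x)=g(x_1)+W(x)$, where $g$ is twice differentiable and $W$ is much smoother but has many variables. To estimate $g'$ well we need difference quotients
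\[
G(x)=\frac{F(x+u)-F(x)}{h}
\]
with a step $u$ of length about $h$, where $h$ is far smaller than the distance between neighboring sample points. Almost no two sample points are that close.

Nevertheless we can test a candidate $V$ for $G$. Move every sample point backward along the linear approximation given by $V$:
\[
(X_i,Y_i)\longmapsto\big(X_i-u,\ Y_i-hV(X_i-u)\big).
\]
If $V=G$, the moved points lie on the graph of $F$ again. If $V<G$ on a set $A$, then over $A$ they lie above the graph. So we compare the average heights of the moved cloud and of the original cloud over $A$. To reduce the variance, heights are measured from a preliminary fit $\widehat F$ and then clipped. Clipping is monotone, so it preserves the direction of the discrepancy, however inaccurate $\widehat F$ is on a small set.

\subsection{The algorithm}

Fix a coordinate $j$. We estimate $\partial_jF$ on $U'=\{x\in U:x_j\le1/2\}$. On the other half of $U$, one replaces $e_j$ by $-e_j$ throughout. The data are $(X_i,Y_i)$, where $X_i$ has density $p$.

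Fix $1\le q<\infty$ and a positive integer $K$. Take $K+1$ disjoint blocks of the sample, numbered $0,\dots,K$, each with $N'=\lfloor N/(K+1)\rfloor$ points. Put
\[
R_*=\max\{r_N,N^{-1/q}\},\qquad\cR=\{1,\tfrac12,\tfrac14,\dots\}\cap[R_*,1].
\]
The elements of $\cR$ are target accuracies. We use two procedures.

The procedure $\textsf{Select}(\cV,\widehat F,u,h,R,\zeta,v)$ takes a finite set $\cV$ of functions and works on one block. Let $T=2\zeta+20Rh$. Let $\mathcal A$ consist of those sets $\{x\in U':V(x)-V'(x)>20R\}$, with $V,V'\in\cV$, that have volume at least $v$. For $V\in\cV$ and $A\in\mathcal A$, put
\begin{equation}\label{Eq:Loss}
\widehat\Gamma(V,A)=\frac1{N'|A|}\sum_i\frac{\mathbf 1_A(X_i-u)\big[Y_i-hV(X_i-u)-\widehat F(X_i-u)\big]_T-\mathbf 1_A(X_i)\big[Y_i-\widehat F(X_i)\big]_T}{p(X_i)}.
\end{equation}
The procedure returns a $V\in\cV$ that minimizes the loss $\max_{A\in\mathcal A}|\widehat\Gamma(V,A)|$. An empty maximum is $0$.

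The procedure $\textsf{Stack}((V_R)_{R\in\cR})$ computes
\[
W_1=[V_1]_{C_0},\qquad W_R=W_{2R}+[V_R-W_{2R}]_{63R},
\]
and returns $W_R$ for the smallest $R\in\cR$.

Let $a=N^{1/K}$ and $h_\ell=a^{-\ell}$. Stage $\ell$ of Algorithm \ref{Alg} estimates the difference quotients
\[
G_{\ell,k}(x)=\frac{F(x+u_{\ell,k})-F(x)}{h_\ell},\qquad u_{\ell,k}=\frac{kh_\ell}{m}e_j,\qquad1\le k\le m.
\]
Let $\phi_0,\dots,\phi_m$ be the Lagrange basis polynomials for the nodes $0,1/m,\dots,1$. For $0<R,h\le1$, the remaining parameters are
\[
n_R=R^{-1/\kappa},\qquad\eta_R=n_R^{-1/(2+\rho)},\qquad\zeta_R=M(\eta_R+2\sigma),\qquad
S(R,h)=n_R\min\{Rh,\eta_R\}^2,\qquad\Theta_\ell=a^{2/\kappa}M^{2\ell+4}.
\]

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{Jacobian estimator for a random cloud}\label{Alg}
\For{$R\in\cR$}{
$\widehat F_R\leftarrow$ a minimizer of $\max_i|Y_i-f(X_i)|$ on block $0$, over $f\in\cN_S$ with $S=\eta_R^{-\rho}$\;
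}
$\widehat G_{0,1},\dots,\widehat G_{0,m}\leftarrow0$\;
\For{$\ell\leftarrow1$ \KwTo $K$}{
\For{$k\leftarrow1$ \KwTo $m$}{
$B\leftarrow\sum_{i=1}^ma\,\phi_i\big(k/(ma)\big)\,\widehat G_{\ell-1,i}$\;
\For{$R\in\cR$}{
$S\leftarrow a^{2/\kappa}S(R,h_\ell)$\;
$V_R\leftarrow\textsf{Select}\big(B+\cN_S,\ \widehat F_R,\ u_{\ell,k},\ h_\ell,\ R,\ \zeta_R,\ \Theta_\ell(R_*/R)^q\big)$ on block $\ell$\;
}
$\widehat G_{\ell,k}\leftarrow\textsf{Stack}((V_R)_{R\in\cR})$\;
}
}
\Return $\widehat J_j=\widehat G_{K,m}$\;
\end{algorithm}

\subsection{Notes on the algorithm}

\begin{itemize}
\item Clipping is a combination of ReLU functions. On each half of the cube, $\widehat J_j$ is therefore a ReLU network with real weights.
\item The algorithm uses $p$, $\sigma$, $q$ and the parameters of $\cH$. It does not know how the constituents of $F$ are arranged or on which variables they depend.
\item The networks become \emph{smaller} as the step $h_\ell$ decreases. Division by $h_\ell$ amplifies the sampling error, so fewer parameters can be fitted at fine scales. Lemma \ref{Lm:Fine} shows that fewer are also needed.
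\end{itemize}

\section{Examples and results}

\subsection{Some exponents}

Table \ref{Tb} lists the exponents in five cases. The last column gives the exponent for differentiating the hardest constituent on its own, from exact values.

\begin{table}[!ht]
\centering
\caption{Optimal exponents for the $L^1$ error of the Jacobian matrix.}\label{Tb}
\begin{tabular}{lccccc}
\toprule
$\cP$ & $\rho$ & random, $\sigma=1$ ($\kappa$) & random, exact ($\gamma$) & chosen, exact ($\lambda$) & $\min(\beta-1)/t$\\
\midrule
$\{(2,5)\}$ & $5/2$ & $1/9$ & $1/5$ & $1/5$ & $1/5$\\
$\{(2,1),(3,3)\}$ & $1$ & $1/5$ & $3/5$ & $2/3$ & $2/3$\\
$\{(2,1),(10,10)\}$ & $1$ & $1/5$ & $3/5$ & $9/10$ & $9/10$\\
$\{(2,1),(5,10)\}$ & $2$ & $1/6$ & $1/3$ & $2/5$ & $2/5$\\
$\{(3/2,1),(4,8)\}$ & $2$ & $1/10$ & $1/5$ & $1/4$ & $3/8$\\
\bottomrule
\end{tabular}
\end{table}

For each pair, $(1+2/\rho)(\beta-1)/(2\beta+t^*)\le(\beta-1)/t^*$, with equality exactly when $t/\beta=\rho$. Hence $\gamma=\lambda$ if and only if the minimum defining $\kappa$ is attained at a pair with $t/\beta=\rho$. The second row shows that random points can cost a power of $N$ already in three variables.

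\subsection{The range of $q$}

Some restriction on $q$ is unavoidable for exponents that do not depend on $d$ and $D$. Suppose that $\cP$ contains a pair $(\beta,t)$ with $t\ge2$, and that $D\ge1+\lceil\log_2d\rceil$. Let $\chi$ be a smooth bump supported in $(0,1)$. Then a fixed multiple of $\pm\delta^\beta\chi((x_1+\dots+x_d)/\delta)$ lies in $\cH$. For $\delta^d=c/N$, a random cloud misses its support with probability at least $1/2$. The $L^q$ error of any estimator is thus at least $cN^{-1/q-(\beta-1)/d}$ for one of the two signs.

\section{Convergence of the Jacobian matrix estimator: A formal proof}

\subsection{The assumptions}

\begin{assumption}\label{As:F}
The function $F$ belongs to $\cH$.
\end{assumption}

\begin{assumption}\label{As:Sample}
The points $X_1,\dots,X_N$ are independent, with a known density $p$ on $U$ such that $1/L\le p\le L$. The values are $Y_i=F(X_i)+\sigma\xi_i$, where $\sigma\in[0,1]$ is known and the $\xi_i$ are standard normal variables, independent of each other and of the points.
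\end{assumption}

The case $\sigma=0$ is that of exact values. All training problems are minimizations over finite sets, and we take them to be solved exactly.

\subsection{Approximating a composite function}

We begin with a standard spline construction. Let $S\ge1$, and let $g$ be a constituent of type $(\beta,t)$. Put $b=S^{-1/t}$ and
\[
\tilde g(y)=\sum_{z\in\mathbb Z^t}T_z(y)\prod_{i=1}^t\mathsf B(y_i/b-z_i).
\]
Here $T_z$ is the Taylor polynomial of $g$ at $bz$ of degree $\lceil\beta\rceil-1$, and $\mathsf B$ is the cardinal B-spline of degree $m+1$, whose integer translates sum to one. Fix a representation of $F\in\cH$, and let $F_S$ be obtained by replacing every constituent $g$ by $\tilde g$. For $S<1$ let $F_S=0$.

With $\Delta=S^{-1/\rho}$, the definition of $\lambda$ and the inequality $\lambda<1/\rho$ from \eqref{Eq:Order} give
\begin{equation}\label{Eq:Lambda}
b^{\beta-1}+\Delta^{\min\{1,\beta-1\}}\le2S^{-\lambda}\qquad(S\ge1).
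\end{equation}

\begin{lemma}\label{Lm:Spline}
Let $S\ge1$.
\begin{enumerate}
\item[(i)] On $\R^t$ we have $|\tilde g-g|\le Cb^\beta$, $|\nabla\tilde g-\nabla g|\le Cb^{\beta-1}$ and $\norm{\tilde g}{C^\beta}\le C$.
\item[(ii)] On $U$ we have $|F_S-F|\le CS^{-1/\rho}$, $|\nabla F_S-\nabla F|\le CS^{-\lambda}$ and $\norm{F_S}{C^\alpha}\le C$.
\item[(iii)] Let $S\le\bar N$. Every linear combination of at most $m+2$ translates of $F_S$, by vectors of length at most $1$ and with coefficients bounded by $\bar N$, is within $1/\bar N$ of an element of $\cN_S$ on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k=\lceil\beta\rceil-1$. Within distance $Cb$ of $bz$, the derivatives of $T_z-g$ of order $i\le k$ are $O(b^{\beta-i})$. By the Leibniz rule, the same holds for $\tilde g-g$ everywhere. Near $bz'$, we can write $\tilde g-T_{z'}$ in terms of the polynomials $T_z-T_{z'}$, which shows that the derivatives of $\tilde g$ of order $k+1$ are $O(b^{\beta-k-1})$. This gives the H\"older bound for two points at distance at most $b$. For more distant points it follows by comparison with $g$.

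(ii) Use induction on the depth. At a constituent $g$, the error in the value is at most $Cb^\beta\le C\Delta$ plus $C$ times the errors in the arguments. By the chain rule, the error in the gradient is at most $C$ times the left side of \eqref{Eq:Lambda} plus $C$ times the errors in the gradients of the arguments. The last bound follows from (i).

(iii) The spline $\mathsf B$ is a linear combination of functions $(y-i)_+^{m+1}$. The arguments of each $\tilde g$ stay in a bounded set, on which only $O(S)$ terms are nonzero. The given function is therefore computed by $O(S)$ additions, multiplications and ReLU operations. If long sums are counted as single steps, this computation has bounded depth. All constants and intermediate values are bounded by $N^C$, so errors in individual steps are amplified by at most $N^C$.

Round the constants to $O(M)$ binary digits, so that each is realized by a bounded number of admissible weights. Replace each multiplication by the network of \cite[Propositions 2 and 3]{Yarotsky}. With the scaling factor taken to be a power of two, it has dyadic weights, and it multiplies numbers bounded by $N^C$ with error $N^{-C'}$ and size $O(M)$, for any fixed $C$ and $C'$. The total size is $O(SM)\le SM^2$.
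\end{proof}

The next lemma is the reason why small networks suffice at fine scales. The function $F_S$ may be a poor approximation of $F$, but its error is locally very close to a polynomial.

\begin{lemma}\label{Lm:Fine}
Let $F\in\cH$, $0<R,h\le1$ and $S=S(R,h)$. On every segment in $U$ of length at most $h$ that is parallel to an axis, $F-F_S$ is within $CRh$ of a polynomial of degree at most $m$. If $h=1$, then $\norm{F-F_S}{\infty}\le CR$. The constant does not depend on $R$ or $h$.
\end{lemma}

\begin{proof}
Put $\tau=Rh$, $\Delta=S^{-1/\rho}$ and $h_\beta=R^{1/(\beta-1)}$, so that $h^\beta\le\tau$ exactly when $h\le h_\beta$.

If $\tau\ge\eta_R$, then $S=\eta_R^{-\rho}\ge1$ and $\norm{F-F_S}{\infty}\le C\tau$. So assume that $S=n_RR^2h^2$. By the definition of $\kappa$, we have $n_R\ge h_\beta^{-2\beta-t^*}$ for every $(\beta,t)\in\cP$. Since $Rh_\beta=h_\beta^\beta$, it follows that
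\begin{equation}\label{Eq:Resolved}
S^{-1/t^*}\le h_\beta\qquad\text{whenever }h\ge h_\beta.
\end{equation}
If $h\ge h_{\beta_0}$, in particular if $h=1$, then $\Delta=S^{-\beta_0/t_0}\le h_{\beta_0}^{\beta_0}\le\tau$, and again $\norm{F-F_S}{\infty}\le C\tau$. If $h\le h_\alpha$, the Taylor polynomial of $F-F_S$ has error at most $Ch^\alpha\le C\tau$. It remains to treat $h_\alpha<h<h_{\beta_0}$. In this range $S\ge1$ and $h^m\le\tau$.

We claim that
\begin{align}
&h^\alpha S^{-\lambda}\le\tau,\label{Eq:A}\\
&S^{-\beta/t}\le\tau\quad\text{and}\quad h^{\beta-1}\Delta\le\tau\qquad\text{if }(\beta,t)\in\cP\text{ and }h\ge h_\beta.\label{Eq:B}
\end{align}
Fix $R$ and regard $S=n_RR^2h^2$ and $\tau$ as functions of $h$. An inequality between two monomials in $h$ holds on an interval if it holds at the endpoints.

For \eqref{Eq:A}, we show that $h^{\alpha-1}S^{-(\beta-1)/t^*}\le R$ for every pair. This holds for $h\ge h_\beta$ by \eqref{Eq:Resolved}. It holds at $h=h_\alpha$ because $S\ge1$ there, and hence it holds in between. The first inequality in \eqref{Eq:B} follows from \eqref{Eq:Resolved} and $t\le t^*$. The second holds at $h=h_\beta$, where $\Delta\le h_\beta$ by \eqref{Eq:Resolved} and $\rho\le t^*$. It also holds at $h=h_{\beta_0}$, where $\Delta\le\tau$. This proves the claim.

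Parametrize the segment by arc length, starting at $0$. Call a function on it \emph{tame} if it is within $C\tau$ of a polynomial of degree at most $m$ whose coefficients are bounded by $C$. Since $h^m\le\tau$, every polynomial of bounded degree with bounded coefficients is tame. We show by induction on the depth that $f_S-f$ is tame for every function $f$ in the representation of $F$. For a coordinate function the difference is zero.

Let $f=g(y)$, where $g$ has type $(\beta,t)$ and $y$ is the vector of its arguments along the segment. Then $f_S=\tilde g(y+w)$, where $w$ is tame by induction and $|w|\le C\Delta$ by Lemma \ref{Lm:Spline}(ii). Let $\bar w$ be a polynomial witnessing that $w$ is tame. Let $\bar y$ be the Taylor polynomial of $y$ of degree $\lceil\alpha\rceil-1$. It has bounded coefficients, and $|y-\bar y|\le Ch^\alpha$. Write
\[
f_S-f=(\tilde g-g)(y)+\big(\tilde g(y+w)-\tilde g(y)\big).
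\]
For fixed $w$, the gradient of the right side with respect to $y$ is at most $C(b^{\beta-1}+\Delta^{\min\{1,\beta-1\}})$, by Lemma \ref{Lm:Spline}(i). By \eqref{Eq:Lambda} and \eqref{Eq:A}, replacing $y$ by $\bar y$ changes it by at most $C\tau$. The same is true of then replacing $w$ by $\bar w$. It is thus enough to show that
\begin{equation}\label{Eq:Tame}
(\tilde g-g)(\bar y)+\big(\tilde g(\bar y+\bar w)-\tilde g(\bar y)\big)
\end{equation}
is tame.

If $h\le h_\beta$, then \eqref{Eq:Tame} has bounded $C^\beta$ norm, and its Taylor polynomial has error at most $Ch^\beta\le C\tau$.

If $h>h_\beta$, the first term of \eqref{Eq:Tame} is at most $CS^{-\beta/t}\le C\tau$ by \eqref{Eq:B}. The second term equals
\[
\bar w\cdot\int_0^1\nabla\tilde g(\bar y+\theta\bar w)\,d\theta.
\]
The integral has bounded $C^{\beta-1}$ norm. Replacing it by its Taylor polynomial changes the product by at most $C(\Delta+\tau)h^{\beta-1}\le C\tau$, again by \eqref{Eq:B}. What is left is a polynomial of bounded degree with bounded coefficients.
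\end{proof}

\subsection{A proof of convergence}

We use the following elementary fact \cite{Occam}. Let $\mathcal E$ be a fixed finite family of subsets of $U$, and take at least $cN$ independent points with density at least $1/L$. A set $A$ is missed with probability at most $e^{-cN|A|/L}$. Hence, with probability at least $1-N^{-2}$,
\begin{equation}\label{Eq:Occam}
|A|\le C\,\frac{\log\#\mathcal E+M}{N}\qquad\text{for every }A\in\mathcal E\text{ that contains none of the points.}
\end{equation}

\begin{lemma}\label{Lm:Select}
Suppose that Assumption \ref{As:Sample} holds and that the arguments of $\textsf{Select}$ are fixed. Let $u=se_j$ with $0<s\le h\le1/2$, let $G(x)=(F(x+u)-F(x))/h$, and let $\zeta>0$ with $\zeta\ge\sigma$. Assume that:
\begin{enumerate}
\item[(i)] $|\{x\in U:|F-\widehat F|>\zeta\}|\le v/2$,
\item[(ii)] some $V_0\in\cV$ satisfies $\int_A|G-V_0|\le R|A|$ for all $A\subseteq U'$ with $|A|\ge v$,
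\item[(iii)] either $\#\cV=1$, or $Nv\min\{1,Rh/\zeta\}^2\ge C_1(\log\#\cV+M)$, where $C_1$ is a sufficiently large constant.
\end{enumerate}
Then, with probability at least $1-N^{-2}$, the output $\widehat V$ satisfies $|\{x\in U':|\widehat V-G|>21R\}|\le3v$.
\end{lemma}

\begin{proof}
By (ii), the set where $|G-V_0|>R$ has volume less than $v$. This settles the case $\#\cV=1$. In general, it suffices to show that the two sets where $\pm(V_0-\widehat V)>20R$ each have volume less than $v$.

Let $\psi(y)=\E[y+\sigma\xi_1]_T$. This function is nondecreasing and $1$-Lipschitz. For $|y|\le\zeta+20Rh$, its slope is at least $\mathbb P(|\xi_1|\le1)>1/2$. Put $r=F-\widehat F$. Since $F(x+u)=F(x)+hG(x)$, the expectation of \eqref{Eq:Loss} is
\[
\Gamma(V,A)=\frac1{|A|}\int_A\Big(\psi\big(r+h(G-V)\big)-\psi(r)\Big).
\]
The quantity \eqref{Eq:Loss} is an average of $N'$ independent terms, each bounded by $CT/|A|$ and with variance at most $CT^2/|A|$. As $Rh\le T$, Bernstein's inequality gives
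\[
\mathbb P\big(|\widehat\Gamma(V,A)-\Gamma(V,A)|>Rh\big)\le2\exp\big(-cNv(Rh/T)^2\big).
\]
There are at most $(\#\cV)^3$ pairs $(V,A)$, and $Rh/T\ge\min\{1,Rh/\zeta\}/22$. By (iii), with probability at least $1-N^{-2}$ all these deviations are at most $Rh$.

By (ii), $|\Gamma(V_0,A)|\le Rh$ for all $A\in\mathcal A$. On the above event, the loss of $V_0$ is therefore at most $2Rh$, and so is the loss of $\widehat V$. Hence $|\Gamma(\widehat V,A)|\le3Rh$ for all $A\in\mathcal A$.

Suppose that $A=\{V_0-\widehat V>20R\}$ has volume at least $v$. Then $A\in\mathcal A$, and by (i) we have $|r|\le\zeta$ on at least half of $A$. Using (ii) and the properties of $\psi$, we get
\[
\Gamma(\widehat V,A)\ge\frac1{|A|}\int_A\big(\psi(r+20Rh)-\psi(r)\big)-Rh\ge\frac12\cdot10Rh-Rh=4Rh,
\]
a contradiction. The other sign is symmetric.
\end{proof}

\begin{lemma}\label{Lm:Stack}
Let $1/N\le R_*\le1$, $\Theta\ge1$ and $|G|\le C_0$ on $U'$. Suppose that $|\{x\in U':|V_R-G|>21R\}|\le\Theta(R_*/R)^q$ for all $R\in\cR$. Then $W=\textsf{Stack}((V_R))$ satisfies
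\[
\int_{U'}|W-G|^q\le CM\Theta R_*^q.
\]
For arbitrary functions $V_R$, we have $|W|\le C_0+63$.
\end{lemma}

\begin{proof}
The steps after $W_R$ change the value by at most $63(R/2+R/4+\cdots)\le63R$. This gives the last assertion.

Let $x$ be a point at which $|V_{R'}-G|\le21R'$ for all $R'\ge R$ in $\cR$. Then $|W_{R'}-G|\le21R'$ at $x$ for these $R'$. Indeed, this holds for $R'=1$, and if it holds for $2R'$ then $|V_{R'}-W_{2R'}|\le63R'$, so that $W_{R'}=V_{R'}$. Hence $|W-G|\le84R$ at $x$. Summing the volumes of the exceptional sets, we find
\[
|\{|W-G|>84R\}|\le2\Theta(R_*/R)^q\qquad(R\in\cR).
\]
The set $\cR$ has at most $M+1$ elements, and the smallest is below $2R_*$. Summation over the dyadic level sets of $|W-G|$ finishes the proof.
\end{proof}

\begin{theorem}\label{Th:Upper}
Let $1\le q<\infty$, $\varepsilon>0$ and $K>2/(\kappa\varepsilon)$. Under Assumptions \ref{As:F} and \ref{As:Sample}, the estimator of Algorithm \ref{Alg} satisfies
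\[
\E\norm{\widehat J-J}{q}\le CN^\varepsilon\max\{r_N,N^{-1/q}\}.
\]
\end{theorem}

\begin{proof}
We have $n_R\eta_R^2=\eta_R^{-\rho}=R^{-1/\gamma}$. Each of $R^{-1/\gamma}$ and $\sigma^2R^{-1/\kappa}$ is at most $N(R_*/R)^q$ at $R=R_*$ and at $R=1$, hence in between. Therefore
\begin{equation}\label{Eq:Budget}
n_R(\eta_R^2+\sigma^2)\le2N(R_*/R)^q\qquad(R\in\cR).
\end{equation}
Below we discard $O(M)$ events, each of probability at most $N^{-2}$.

\emph{The preliminary fits.} We may assume that all $|\xi_i|\le M$. By Lemma \ref{Lm:Spline}, one of the candidates for $\widehat F_R$ is uniformly within $C\eta_R$ of $F$. Hence $|\widehat F_R-F|\le C\eta_R+2\sigma M\le\zeta_R$ at the points of block $0$. Apply \eqref{Eq:Occam} to the sets $\{|f-F|>\zeta_R\}$, where $f$ runs over the candidates. By \eqref{Eq:Count} and \eqref{Eq:Budget},
\begin{equation}\label{Eq:Pilot}
|\{|\widehat F_R-F|>\zeta_R\}|\le CM^3(R_*/R)^q.
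\end{equation}

\emph{The stages.} We prove by induction on $\ell\ge1$ that
\begin{equation}\label{Eq:Induction}
\int_{U'}|\widehat G_{\ell,k}-G_{\ell,k}|^q\le CM\Theta_\ell R_*^q\qquad(1\le k\le m).
\end{equation}
Condition on the earlier blocks, fix $k$ and $R$, and write $h=h_\ell$, $S=a^{2/\kappa}S(R,h)$ and $v=\Theta_\ell(R_*/R)^q$. Note that $S\le\bar N$. We check the hypotheses of Lemma \ref{Lm:Select} for $\cV=B+\cN_S$. Hypothesis (i) follows from \eqref{Eq:Pilot}.

If $\#\cV>1$, then \eqref{Eq:Count}, $\eta_R\le\zeta_R$ and \eqref{Eq:Budget} give
\[
\log\#\cV+M\le CM^3a^{2/\kappa}n_R\zeta_R^2\min\{1,Rh/\zeta_R\}^2
\le CM^5a^{2/\kappa}N(R_*/R)^q\min\{1,Rh/\zeta_R\}^2.
\]
Since $\Theta_\ell\ge a^{2/\kappa}M^6$, hypothesis (iii) holds.

For (ii), define
\[
\Lambda f(x)=\frac1h\Big(f(x+u_{\ell,k})-\sum_{i=0}^m\phi_i\big(k/(ma)\big)\,f\big(x+(iah/m)e_j\big)\Big)
\]
if $\ell\ge2$, and $\Lambda f(x)=(f(x+u_{1,k})-f(x))/h$ if $\ell=1$. The coefficients of $\Lambda$ are at most $C/h$. For $\ell\ge2$, the operator annihilates polynomials of degree at most $m$ on the segment from $x$ to $x+ahe_j$.

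Apply Lemma \ref{Lm:Fine} with accuracy $R/a^2$ and length $ah$, noting that $ah=1$ if $\ell=1$. With $S'=S(R/a^2,ah)\le S$, we obtain
\[
|\Lambda F-\Lambda F_{S'}|\le\frac Ch\cdot\frac R{a^2}\cdot ah=\frac{CR}{a}\qquad\text{on }U'.
\]
By Lemma \ref{Lm:Spline}(iii), or trivially if $S'<1$, some $V\in\cN_S$ satisfies $|\Lambda F-V|\le R/2$ on $U'$. Put $V_0=B+V$. If $\ell=1$, then $B=0$ and $\Lambda F=G_{1,k}$, so (ii) holds. If $\ell\ge2$, the identity $\sum_i\phi_i=1$ gives
\[
G_{\ell,k}-V_0=(\Lambda F-V)+E,\qquad E=\sum_{i=1}^ma\,\phi_i\big(k/(ma)\big)\big(G_{\ell-1,i}-\widehat G_{\ell-1,i}\big).
\]
The coefficients in $E$ are bounded, because $\phi_i(0)=0$ for $i\ge1$. For $|A|\ge v$, H\"older's inequality and the induction hypothesis yield
\[
\frac1{|A|}\int_A|E|\le\Big(\frac{CM\Theta_{\ell-1}R_*^q}{v}\Big)^{1/q}=\Big(\frac CM\Big)^{1/q}R\le\frac R2.
\]
So (ii) holds in this case too. Lemmas \ref{Lm:Select} and \ref{Lm:Stack} now give \eqref{Eq:Induction}.

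\emph{The last stage.} Since $h_K=1/N$, we have $|G_{K,m}-\partial_jF|\le CN^{-\min\{1,\alpha-1\}}\le CR_*$ by \eqref{Eq:Order}. The estimator is bounded, so the discarded events contribute at most $CM/N^2\le R_*$ to the expected error. Adding over all $j$ and both halves of the cube, we get $\E\|\widehat J-J\|_q\le C(M\Theta_K)^{1/q}R_*$. Finally, $M\Theta_K=N^{2/(K\kappa)}M^{2K+5}\le CN^\varepsilon$.
\end{proof}

\subsection{Aligned neighbors}

\begin{theorem}\label{Th:Chosen}
Let $1\le q<\infty$. There is a randomized, nonadaptive choice of at most $N$ points, and an estimator based on the exact values at these points, such that for all $F\in\cH$,
\[
\E\norm{\widehat J-J}{q}\le C(\log N)^5\max\{N^{-\lambda},N^{-1/q}\}.
\]
\end{theorem}

\begin{proof}
Draw $\lfloor N/(d+1)\rfloor$ independent uniform points $X_i$. For each $j$, add the neighbor $X_i+e_j/N$ if the $j$th coordinate of $X_i$ is at most $1/2$, and $X_i-e_j/N$ otherwise. Again we work on $U'$. Let $G(x)=N(F(x+e_j/N)-F(x))$, and define $\cR$ with $R_*=\max\{N^{-\lambda},N^{-1/q}\}$.

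For $R\in\cR$, let $S=MR^{-1/\lambda}$, and let $V_R\in\cN_S$ minimize
\[
\max_{X_i\in U'}\frac{|F(X_i+e_j/N)-F(X_i)-V(X_i)/N|^2}{N^{-2}}=\max_{X_i\in U'}|G(X_i)-V(X_i)|^2.
\]
This is the loss of \cite{LNV}, with a maximum in place of the mean. By Lemma \ref{Lm:Spline}(ii) and (iii), some candidate is within $CS^{-\lambda}+1/\bar N\le R$ of $G$ on $U'$. So the set $\{x\in U':|V_R-G|>R\}$ contains no $X_i$. By \eqref{Eq:Count} and \eqref{Eq:Occam}, with probability at least $1-N^{-2}$ its volume is at most
\[
CM^4R^{-1/\lambda}/N\le CM^4(R_*/R)^q,
\]
where the last inequality is checked at $R=R_*$ and $R=1$. Take $\widehat J_j=\textsf{Stack}((V_R))$ and apply Lemma \ref{Lm:Stack}. We have $|G-\partial_jF|\le CR_*$ by \eqref{Eq:Order}, and the exceptional events are negligible as before.
\end{proof}

\section{Optimality of the exponents: A formal proof}

\subsection{Functions that are hard to tell apart}

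Suppose that a function is built like those in $\cH$, but with a constant $C$ in place of $L$. Then a fixed positive multiple of it lies in $\cH$. To see this, rescale the constituents from the inside out, writing $g(f_1,\dots,f_t)$ as a function of the rescaled arguments. We may therefore allow such constants, and multiply all functions by one small factor at the end. This does not increase any of the distances between distributions below. Linear constituents are cut off outside a bounded set.

\begin{lemma}\label{Lm:Families}
Let $(\beta,t)\in\cP$. For all $Q$ in an increasing sequence of integers with bounded ratios, and for $\delta=Q^{-1/t^*}$, there is a partition of $U$ into $Q$ cells of equal volume and a family $(F_\theta)_{\theta\in\{0,1\}^Q}$ of compositions of depth at most two, with constituents of bounded norm, such that:
\begin{enumerate}
\item[(i)] $|F_\theta|\le\delta^\beta$, and on the $k$th cell $F_\theta$ depends on $\theta$ only through $\theta_k$,
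\item[(ii)] changing $\theta_k$ changes $\partial_1F_\theta$ by at least $c\delta^{\beta-1}/Q$ in the $L^1$ norm of the $k$th cell.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t'=t$ if $t\ge\rho$, and $t'=t_0$ otherwise. For a large integer $\nu$, divide $U$ into $Q=\nu^{t'}$ cells according to the coordinates $x'=(x_1,\dots,x_{t'})$. Let $\chi$ be smooth with values in $[0,1]$, supported in $(0,1)^{t'}$ and equal to $1$ on $[1/4,3/4]^{t'}$. Put $\Phi_\theta(x)=\sum_k\theta_k\chi(\nu x'-k)$, where $k\in\{0,\dots,\nu-1\}^{t'}$.

If $t\ge\rho$, then $\delta=1/\nu$, and $F_\theta=\delta^\beta\Phi_\theta$ has the stated properties.

If $t<\rho$, then $\delta=\nu^{-\beta_0}$, and we take
\[
F_\theta(x)=\delta^\beta\sin\Big(\frac{x_1+\pi\delta\,\Phi_\theta(x)}{\delta}\Big).
\]
The inner function $x_1+\pi\delta\Phi_\theta$ has type $(\beta_0,t_0)$, and the outer function $\delta^\beta\sin(y_1/\delta)$ has type $(\beta,t)$. Both have bounded norm. Changing $\theta_k$ reverses the sign of $F_\theta$ in the middle part of the $k$th cell, so $\partial_1F_\theta$ changes there by $2\delta^{\beta-1}|\cos(x_1/\delta)|$. Since $\delta\nu\to0$, this gives (ii).
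\end{proof}

We use Assouad's argument \cite{Tsybakov} in the following form. Let $P_\theta$ be distributions of the data whose total variation distance is at most $1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator satisfies
\begin{equation}\label{Eq:Assouad}
2^{-Q}\sum_\theta\E_\theta\norm{\widehat J_1-\partial_1F_\theta}{1}\ge c\delta^{\beta-1}.
\end{equation}
Indeed, if $\theta$ and $\theta'$ differ only at $k$, the two errors on the $k$th cell add up to at least $c\delta^{\beta-1}/Q$. Integrate this against $\min\{P_\theta,P_{\theta'}\}$, average over $\theta$ and sum over $k$.

\subsection{A smooth function that acts as noise}

In this subsection assume that $t_0\ge2$. Let $x'=(x_1,\dots,x_{t_0})$ and $b=(NM)^{-1/t_0}$. Let $\chi$ be smooth, supported in $(-1,2)^{t_0}$ and equal to $1$ on $[0,1]^{t_0}$. For a bounded array $\omega=(\omega_{z,\nu})$, indexed by $z\in\mathbb Z^{t_0}$ and by multi-indices $\nu$, put
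\[
W_\omega(x)=b^{\beta_0}\sum_z\chi(x'/b-z)\sum_\nu4^{-|\nu|}\,\omega_{z,\nu}\,(x'/b-z)^\nu.
\]
The power series converge with all their derivatives on the support of $\chi$, and the supports have bounded overlap. Hence
\begin{equation}\label{Eq:W}
\norm{W_\omega}{C^{\beta_0}}\le C\norm{\omega}{\ell^\infty},\qquad|\nabla W_\omega|\le Cb^{\beta_0-1}\norm{\omega}{\ell^\infty}.
\end{equation}

\begin{lemma}\label{Lm:Absorb}
Let $X_1,\dots,X_N$ be as in Assumption \ref{As:Sample}. There are an event $\Omega$ of probability at least $1-C/N$ and variables $Z_i\ge1$, all determined by the points, such that $\E(Z_i^{t_0}\mid X_i)\le C$ and the following holds on $\Omega$. For any real numbers $s_1,\dots,s_N$ there is a finitely supported array $\omega$ with
\[
W_\omega(X_i)=s_i\quad(1\le i\le N),\qquad
\norm{\omega}{\ell^2}^2\le b^{-2\beta_0}\sum_iZ_i^2s_i^2,\qquad
\norm{\omega}{\ell^\infty}\le b^{-\beta_0}\max_iZ_i|s_i|.
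\]
\end{lemma}

\begin{proof}
Let $y_i=X_i'/b$, and let $z_i$ be its coordinatewise integer part. The density of $y_i$ is at most $Lb^{t_0}$. Let $\Omega$ be the event that $|y_i-y_k|\ge1/N$ for all $i\ne k$. Its complement has probability at most $CN^2b^{t_0}N^{-t_0}\le C/N$.

Write $k\sim i$ if $k\ne i$ and all coordinates of $y_k-y_i$ lie in $[-2,2]$. On $\Omega$, define the polynomial
\[
P_i(y)=\prod_{k\sim i}\frac{\langle y+z_i-y_k,\ y_i-y_k\rangle}{|y_i-y_k|^2}=\sum_\nu P_{i,\nu}\,y^\nu.
\]
The function $(\chi P_i)(y-z_i)$ equals $1$ at $y_i$ and vanishes at every other $y_k$.

The norm $\|P\|=\sum_\nu4^{|\nu|}|P_\nu|$ is submultiplicative. Each factor of $P_i$ has norm at most $C_2/|y_i-y_k|$, for a constant $C_2\ge2\sqrt{t_0}$. Put
\[
Z_i=\prod_{k\sim i}\frac{2C_2}{\max\{|y_i-y_k|,1/N\}}.
\]
Let $n_i$ be the number of indices $k$ with $z_k=z_i$. Then $n_i\le2^{\#\{k:k\sim i\}}$, so $\|P_i\|\le Z_i/n_i$ on $\Omega$. The array
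\[
\omega_{z,\nu}=b^{-\beta_0}4^{|\nu|}\sum_{i:z_i=z}s_iP_{i,\nu}
\]
satisfies $W_\omega(X_i)=s_i$. For each $z$ we have $\sum_\nu|\omega_{z,\nu}|\le b^{-\beta_0}\max_{i:z_i=z}Z_i|s_i|$, which gives both norm bounds.

Given $X_i$, the variable $Z_i$ is a product of $N-1$ independent factors, where the $k$th factor is $1$ unless $k\sim i$. The $t_0$th moment of each factor is at most
\[
1+Cb^{t_0}\int_{[-2,2]^{t_0}}\frac{dy}{\max\{|y|,1/N\}^{t_0}}\le1+Cb^{t_0}M=1+\frac CN.
\]
Hence $\E(Z_i^{t_0}\mid X_i)\le C$.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{Th:Lower}
\leavevmode
\begin{enumerate}
\item[(i)] Every estimator based on $N$ exact values of $F$, at points that may be chosen adaptively and at random, satisfies
\[
\sup_{F\in\cH}\E\norm{\widehat J-J}{1}\ge cN^{-\lambda}.
\]
\item[(ii)] Under Assumption \ref{As:Sample}, every estimator satisfies
\[
\sup_{F\in\cH}\E\norm{\widehat J-J}{1}\ge c\,(\log N)^{-2\kappa/\rho}\,r_N.
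\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is the classical argument with unvisited cells, see \cite{Novak}. Apply Lemma \ref{Lm:Families} to a pair that attains $\lambda$, with $2N\le Q\le CN$, and let $\theta$ be uniformly distributed. Each evaluation reveals at most one coordinate of $\theta$. Given all the information obtained, at least $Q/2$ coordinates are still uniformly distributed. Each of their cells contributes at least $c\delta^{\beta-1}/Q$ to the expected error, and $\delta^{\beta-1}=Q^{-\lambda}$.

(ii) Apply Lemma \ref{Lm:Families} to a pair that attains $\kappa$. Let $\theta$ and $\theta'$ differ in one coordinate, and put $s_i=F_\theta(X_i)-F_{\theta'}(X_i)$. Then
\begin{equation}\label{Eq:Small}
\E s_i^2\le C\delta^{2\beta}/Q=C\delta^{2\beta+t^*}.
\end{equation}

Suppose first that $\sigma\ge N^{-1/\rho}$, and put $n=N/\sigma^2$. Given the points, the two Gaussian distributions of the values have total variation distance at most $\sigma^{-1}(\sum_is_i^2)^{1/2}$. By \eqref{Eq:Small}, the two distributions of the data are within $C(n\delta^{2\beta+t^*})^{1/2}$. This is at most $1/2$ for an admissible $\delta$ of order $n^{-1/(2\beta+t^*)}$. Then \eqref{Eq:Assouad} gives the bound $cn^{-\kappa}=cr_N$.

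Now let $\sigma<N^{-1/\rho}$, so that $r_N=N^{-\gamma}$. An estimator can add noise to exact values by itself, so it suffices to treat $\sigma=0$. If $\gamma=(\beta_0-1)/t_0$, then $\gamma=\lambda$ by \eqref{Eq:Order}, and (i) applies. This includes the case $t_0=1$: there every pair has $\beta\ge t/\rho\ge\beta_0$, so $\alpha=\beta_0$ and the two ends of \eqref{Eq:Order} coincide. We may thus assume that
\[
t_0\ge2\qquad\text{and}\qquad\gamma<(\beta_0-1)/t_0.
\]

Let $\omega$ be a random array, independent of the points, whose entries are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Let $P_\theta$ be the distribution of the exact data for the random function
\[
F=F_\theta+W_\omega.
\]
By \eqref{Eq:W}, this is a composition of depth at most three with constituents of bounded norm. The addition is performed by a constituent of type $(\beta_0,t_0)$.

The square root of the above density, extended by zero, is absolutely continuous, and its derivative has $L^2$ norm $\pi/2$. A shift by $y$ therefore changes this square root by at most $\pi|y|/2$ in $L^2$. Squared Hellinger distances are subadditive over products, and the Hellinger distance dominates the total variation distance. So for a fixed finitely supported array $\omega'$, the distributions of $\omega$ and $\omega+\omega'$ are within $2\norm{\omega'}{\ell^2}$ in total variation.

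Condition on the points and suppose that $\Omega$ occurs. Lemma \ref{Lm:Absorb} gives an array $\omega'$ with $W_{\omega'}(X_i)=s_i$, so that
\[
F_\theta(X_i)+W_\omega(X_i)=F_{\theta'}(X_i)+W_{\omega+\omega'}(X_i)\qquad(1\le i\le N).
\]
The conditional distributions of the values under $P_\theta$ and $P_{\theta'}$ are therefore within $2\norm{\omega'}{\ell^2}$. Now $s_i$ depends only on $X_i$, and $\E(Z_i^2\mid X_i)\le C$ because $t_0\ge2$. By \eqref{Eq:Small}, the distance between $P_\theta$ and $P_{\theta'}$ is at most
\[
\frac CN+2b^{-\beta_0}\Big(\sum_i\E Z_i^2s_i^2\Big)^{1/2}\le\frac CN+C\big(n\delta^{2\beta+t^*}\big)^{1/2},
\qquad n=Nb^{-2\beta_0}=N(NM)^{2/\rho}.
\]
Choose $\delta$ of order $n^{-1/(2\beta+t^*)}$ so that this is at most $1/2$. By \eqref{Eq:Assouad}, the average $L^1$ distance from $\widehat J_1$ to $\partial_1F_\theta$ is at least $cn^{-\kappa}=cM^{-2\kappa/\rho}N^{-\gamma}$. By \eqref{Eq:W}, we have $|\partial_1F-\partial_1F_\theta|\le CN^{-(\beta_0-1)/t_0}$, which is of smaller order. This proves (ii).
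\end{proof}

Since $\norm{\cdot}{1}\le\norm{\cdot}{q}$, Theorems \ref{Th:Upper}, \ref{Th:Chosen} and \ref{Th:Lower} give the main result.

\begin{corollary}\label{Cr:Main}
Let $1\le q<\infty$. The minimax error $\inf_{\widehat J}\sup_{F\in\cH}\E\|\widehat J-J\|_q$ equals
\begin{enumerate}
\item[(i)] $N^{o(1)}r_N$ under Assumption \ref{As:Sample}, if $r_N\ge N^{-1/q}$,
\item[(ii)] in particular $N^{-\gamma+o(1)}$ under Assumption \ref{As:Sample} with $\sigma=0$, if $q\gamma\le1$,
\item[(iii)] $N^{-\lambda+o(1)}$ for exact values at points chosen by a possibly randomized and adaptive rule, if $q\lambda\le1$.
\end{enumerate}
\end{corollary}

\subsection{Differentiating an interpolant}

\begin{theorem}\label{Th:Interpolants}
Let $\mu=(1-1/\alpha)(\beta_0+1)/t_0$, and suppose that $\mu<\gamma$. Let $X_1,\dots,X_N$ be as in Assumption \ref{As:Sample}. With probability at least $1-C/\log N$, there is a function $\widetilde F\in\cH$ that vanishes at every $X_i$ and satisfies
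\[
\|\nabla\widetilde F\|_1\ge c\,(N\log N)^{-\mu}.
\]
\end{theorem}

\begin{proof}
By \eqref{Eq:Order}, $\mu<(\beta_0-1)/t_0$. This excludes $\alpha=\beta_0$, and hence also $t_0=1$. In Lemma \ref{Lm:Absorb}, Markov's inequality gives $\mathbb P(Z_i>1/b)\le Cb^{t_0}=C/(NM)$. So with probability at least $1-C/M$, the event $\Omega$ occurs and all $Z_i\le1/b$.

Define $\delta$ by $\delta^\alpha=b^{\beta_0+1}$, and let $g(x)=\delta^\alpha\sin(x_1/\delta)$. Lemma \ref{Lm:Absorb} with $s_i=g(X_i)$ gives an array with $\norm{\omega}{\ell^\infty}\le1$ such that $g-W_\omega$ vanishes at every $X_i$. A fixed multiple $\widetilde F$ of this function lies in $\cH$. Finally,
\[
\norm{\partial_1g}{1}\ge c\delta^{\alpha-1}=c(NM)^{-\mu},
\]
while $|\nabla W_\omega|\le C(NM)^{-(\beta_0-1)/t_0}$ is of smaller order.
\end{proof}

\begin{remark}
The hypothesis holds in the third and fourth rows of Table \ref{Tb}, where $\mu=11/20$ and $\mu=3/10$. The function $\widetilde F$ interpolates the data of $F=0$, so membership in the correct class and a perfect fit do not together guarantee the optimal rate. Moreover, $\widetilde F$ and $0$ produce the same data. In these cases no estimator has an error bound with exponent $\gamma$ that holds, on a typical cloud, for all $F\in\cH$ at once. It matters in Theorem \ref{Th:Upper} that the cloud is drawn independently of $F$.
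\end{remark}

\section{Conclusion and future work}

Under the assumptions of Corollary \ref{Cr:Main}, we have found the optimal exponents for estimating the Jacobian matrix of a composite function from random points and from chosen points. With aligned neighbors, a version of the linear approximation loss of \cite{LNV} is optimal. On a random cloud, the unresolved part of the function behaves like noise of size $N^{-1/\rho}$, and our optimal estimator averages it out even though the data are exact.

Several questions remain open. Algorithm \ref{Alg} uses the sampling density, and we do not know the optimal exponent when the density is unknown. For $q>1/\gamma$, and in the uniform norm, our results do not determine the rate for exact values at random points. It would also be useful to remove the factor $N^{o(1)}$, to adapt to an unknown set $\cP$, and to find out whether a smooth version of the loss \eqref{Eq:Loss} can be minimized by gradient descent.

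\end{document}
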